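# Choosing the Regressions for a Natural Direct Effect: Black-Box Minimax Rates and a Classification of Robustness Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) showed that robust estimation of the natural direct effect can rest on a few conditional means in place of the mediator density. We ask whether some other choice of conditional means could do better. Exposure and outcome are binary, and strong overlap holds. The analyst chooses weighted regressions by a deterministic sequential rule, knows only a bound on the error of each fit, and then applies any estimator to $n$ fresh observations.

For a mediator with a fixed number $k\ge2$ of levels, and regressions on the covariates with errors $\delta_1\le\dots\le\delta_m$, the minimax risk over all such procedures is of order
$$n^{-1/2}+\max_{1\le j\le k+1}\delta_j\,\delta_{2k+3-j},$$
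where $\delta_j=1$ for $j>m$. Thus consistency takes exactly $k+1$ regressions, and a second-order error takes exactly $2k+2$. For large or continuous mediator spaces, where regressions on the mediator are also allowed, we show that only the two most accurate fits of each type affect the rate.

For discrete mediators we also classify every list of correctly specified regressions that permits uniformly consistent estimation. Under a nondegeneracy condition, the shortest lists take one of $2^{k+1}$ forms at each covariate value. The classification also yields a robustness condition not implied by those of Zheng and van der Laan. The displayed rate extends to the natural indirect effect when $k\ge3$.

**KEYWORDS:** natural direct effects, mediation formula, multiple robustness, minimax lower bound, structure-agnostic estimation, nuisance parametrization

## 1 Introduction

The natural direct effect measures how an exposure changes an outcome when a mediator keeps the value it would have had without exposure (Robins and Greenland (1992), Pearl (2001)). Under the usual identifiability conditions it equals the mediation formula. This formula can be written in terms of many different nuisance functions, and the analyst must decide which to estimate.

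One approach follows the likelihood. Tchetgen Tchetgen and Shpitser (2012) derived the efficient score and proved it unbiased when two of three components are correct: the exposure mechanism, the mediator density and the outcome regression. A second approach avoids the density. Zheng and van der Laan (2012) replaced it by the exposure probability given mediator and covariates, together with a *mediated mean outcome difference*, and obtained weaker robustness conditions. Farbmacher et al. (2022), Zhou (2022) and Liu, Williams, Rudolph, and Díaz (2024) developed this approach further. Recently, Qi and Zhang (2026) added a regression and a correction term and gained a fourth robustness condition.

These advances depend on changing what is estimated. A bound on further progress must therefore cover nuisance functions that nobody has yet proposed. The structure-agnostic lower bounds of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) optimize over the final estimator, but they hold the nuisance functions fixed.

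In this article we optimize over the regressions as well, with the fits treated as black boxes. Theorems 1 and 2 give the minimax rate for arbitrary accuracies, for discrete and for large mediator spaces. Theorem 3 shows that Lipschitz nuisance functions other than regressions cannot lower the number needed for a second-order error. For discrete mediators, theorem 4 finds all robustness conditions that can be expressed through regressions, and theorem 5 identifies the shortest ones. To our knowledge, these are the first lower bounds for mediation analysis that range over the choice of nuisance functions.

Section 2 defines the parameter and the procedures. Section 3 gives the rates, and section 4 the robustness conditions. Section 5 compares these with existing results, and section 6 treats the indirect effect. We close with a few remarks. Proofs are in Appendix A.

## 2 The Natural Direct Effect and Its Nuisance Regressions

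### 2.1 Statistical Parameter

We observe $O=(W,A,Z,Y)$, with covariate $W\in[0,1]$, binary exposure $A$, mediator $Z$ and binary outcome $Y$. No smoothness in $W$ is assumed, so any uncountable standard Borel space could replace $[0,1]$. Write
$$g(W)=P(A=1\mid W),\quad e_z(W)=P(A=1\mid W,Z=z),\quad \mu_z(W)=E(Y\mid W,A=1,Z=z),$$
and $\rho_z=(1-e_z)/e_z$. The ratio of the mediator density under control to that under exposure is $r_z=g\rho_z/(1-g)$.

Fix $\gamma\in(0,1/4]$. The model $\mathscr M$ consists of all laws with $\gamma\le e_Z(W)\le1-\gamma$ almost surely. The mediated mean outcome difference and the parameter of interest are
$$\psi_Z(W)=E\{\mu_Z(W)-Y\mid W,A=0\},\qquad \Psi(P)=E\psi_Z(W).$$

### 2.2 Regression Schemes

A *regression on $W$* is a pair $(u,f)$ of measurable functions of $O$, with weight $0\le u\le1$ and response $|f|\le1$. Its target is
$$h_P(W)=\frac{E_P(uf\mid W)}{E_P(u\mid W)},$$
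where $0/0=0$. The weight allows regression within a subgroup, such as the controls. A fit $\hat h$ has *accuracy* $\delta$ if $E_P\{u(\hat h-h_P)^2\}\le\delta^2$. Regressions on $(W,Z)$ are defined in the same way.

A *scheme* has budgets $0\le\delta_1\le\dots\le\delta_m\le1$. At each step it picks a regression and an unused budget, as a deterministic function of the earlier fits. It then receives an arbitrary fit of that accuracy. Nested regressions and estimated pseudo-outcomes are therefore allowed. Finally it computes any estimator $\hat\psi$ from the fits and $n$ fresh i.i.d. observations. Define
$$\mathcal R_n(\delta)=\inf_{\text{schemes}}\ \sup_{P\in\mathscr M}\ \sup_{\text{admissible fits}}E_P|\hat\psi-\Psi(P)|.$$
We put $\delta_j=1$ for $j>m$, since the fit $\hat h=0$ always has accuracy one.

### 2.3 An Exact Expansion

Let $Z\in\{1,\dots,k\}$. The law of $(A,Z,Y)$ given $W=w$ is a probability vector $p=p(w)$ with $4k$ entries. Put
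$$x_z=p(A=1,Z=z),\qquad y_z=p(A=1,Z=z,Y=1),$$
and define $\bar x_z,\bar y_z$ likewise with $A=0$. Then $g=\sum_zx_z$, $\rho_z=\bar x_z/x_z$, $\mu_z=y_z/x_z$, and $\psi_Z(w)=\Phi(p(w))$ with
$$\Phi(p)=\frac{\sum_z(\bar x_z\mu_z-\bar y_z)}{1-g}.$$

Let $\mathscr S$ be the relatively open convex set of probability vectors with positive entries and all $e_z\in(\gamma,1-\gamma)$. Call a law *interior* if $P_W$ is nonatomic and $p(w)\in\mathscr S$ for all $w$. Let $T$ be the space of vectors whose entries sum to zero. Differentials at $p$, such as $dg$ and $d\Phi$, are linear forms on $T$. Define quadratic forms $B_z$ and linear forms $\lambda_z$ by
$$B_0=dg\,d\Phi,\quad\lambda_0=0,\qquad B_z=x_z\,d\rho_z\,d\mu_z,\quad\lambda_z=dx_z/x_z\quad(1\le z\le k).$$

**Lemma 1.** *Let $p,p+v\in\mathscr S$ and $\operatorname{Rem}(v)=\Phi(p+v)-\Phi(p)-d\Phi(v)$. Then*
$$\{1-g-dg(v)\}\operatorname{Rem}(v)=\sum_{z=0}^k\frac{B_z(v)}{1+\lambda_z(v)}.\tag{1}$$
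*If the $e_z$ are not all equal, the forms $dg,d\Phi,d\rho_1,d\mu_1,\dots,d\rho_k,d\mu_k$ are linearly independent, and the Hessian of $\Phi$ on $T$ has rank $2k+2$.*

The rank will determine the minimax rate. The denominators in (1) will determine the robustness conditions.

## 3 Minimax Estimation over All Regression Schemes

### 3.1 Construction of the Estimator

The following scheme pairs the best budget with the worst of the first $2k+2$, the second best with the second worst, and so on.

1. Fit $g$ with budget $\delta_1$.
2. For each $z$, fit $e_z$ with weight $I(Z=z)$ and budget $\delta_{z+1}$. Fit $\mu_z$ with weight $AI(Z=z)$ and budget $\delta_{2k+2-z}$. Truncate $\hat g,\hat e_z$ to $[\gamma,1-\gamma]$ and $\hat\mu_z$ to $[0,1]$.
3. With $\hat\rho_z=(1-\hat e_z)/\hat e_z$, form
$$V=(1-A)\hat\mu_Z+A\hat\rho_Z(Y-\hat\mu_Z),\qquad U(t)=\frac{V-(1-A)Y}{1-t}.$$
Fit $\kappa(W)=E\{U'(\hat g(W))\mid W\}$ with budget $\delta_{2k+2}$. To do so, multiply the response by $\gamma^3/2$, truncate the fit to $[-1,1]$, and undo the scaling.

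The estimator is
$$\hat\psi_n=\frac1n\sum_{i=1}^n\Big[U_i(\hat g(W_i))+\{A_i-\hat g(W_i)\}\hat\kappa(W_i)\Big].\tag{2}$$
With exact fits, its summand is the uncentered efficient score
$$\varphi_P(O)=\frac{(1-A)(\mu_Z-Y)+A\rho_Z(Y-\mu_Z)+(A-g)\psi_Z}{1-g}.\tag{3}$$

### 3.2 The Minimax Rate

**Theorem 1.** *Let $Z$ have $k\ge2$ levels, and let all regressions be on $W$. For all $n$, $m$ and budgets,*
$$\mathcal R_n(\delta)\asymp n^{-1/2}+\max_{1\le j\le k+1}\delta_j\delta_{2k+3-j},$$
*with constants depending only on $k$ and $\gamma$. The estimator (2) attains this rate.*

With a common accuracy $\delta$, the theorem gives three regimes.

| Number of regressions | Order of the minimax risk |
|---|---|
| $m\le k$ | $1$ |
| $k+1\le m\le2k+1$ | $n^{-1/2}+\delta$ |
| $m\ge2k+2$ | $n^{-1/2}+\delta^2$ |

In particular, no $k$ regressions suffice for uniform consistency, even if they are known exactly. Fits of common accuracy $n^{-1/4}$ give a root-$n$ rate if and only if there are at least $2k+2$ of them. For comparison, the likelihood has $4k-1$ unknown functions of $W$, and the density-free parametrization of Zheng and van der Laan has $3k+2$.

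The lower bound follows from a local statement about general functionals. It holds even for regressions chosen with knowledge of the law around which we work.

**Proposition 1.** *Fix laws $\nu_1,\dots,\nu_S$ for $(A,Z,Y)$. Consider conditional laws $\sum_sp_s(w)\nu_s$, with $p(w)$ in a relatively open set of positive probability vectors. Let $\Psi=E\Phi(p(W))$, where $\Phi$ is any $C^3$ function with $|\Phi|\le1$. Let $\tilde P$ be such a law, with nonatomic $W$, under which the Hessian of $\Phi$ at $p(W)$ has rank at least $N$ with positive probability.*

*There is $c>0$ such that, for every list of regressions on $W$, all budgets, all $n$ and every estimator,*
$$\sup_PE_P|\hat\psi-\Psi(P)|\ge c\max_{1\le j\le N}\delta_j\delta_{N+1-j}.$$
*The supremum is over laws of this form with $P_W=\tilde P_W$ and $\sup_w|h_{i,P}(w)-h_{i,\tilde P}(w)|\le\delta_i$ for all $i$.*

### 3.3 Large Mediator Spaces

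When $Z$ is high dimensional, one regresses on $(W,Z)$ jointly. Give the scheme, in addition, finitely many regressions on $(W,Z)$ with budgets $0\le\varepsilon_1\le\varepsilon_2\le\dots\le1$. Missing budgets again equal one, and the two types may be interleaved. Denote the minimax risk by $\mathcal R_n(\delta,\varepsilon)$.

**Theorem 2.** *Let $m$ be the number of regressions on $W$. Suppose $Z$ takes values in a standard Borel space with at least $4(m+1)$ points, for example a Euclidean space. Then*
$$\mathcal R_n(\delta,\varepsilon)\asymp n^{-1/2}+\delta_1\delta_2+\varepsilon_1\varepsilon_2,$$
*with constants depending only on $\gamma$.*

Two regressions of each type are therefore necessary and sufficient for a second-order error. For a continuous mediator, no finite number of exact regressions on $W$ compensates for a missing regression on $(W,Z)$.

### 3.4 Other Nuisance Functions

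One might try to lower the count $2k+2$ by using nonlinear features of the conditional law. Lipschitz features cannot do this.

**Theorem 3.** *Let $k\ge2$, let $p\in\mathscr S$ have nonconstant $e_z$, and let $\mathscr B\subset\mathscr S$ be a closed ball of positive radius centered at $p$. There is $c>0$ with the following property. Let $\eta:[0,1]\times\mathscr B\to\mathbb R^{2k+1}$ be measurable in its first argument and 1-Lipschitz in its second. Then there is a measurable fit $\hat\eta$ such that, for all $\delta\in[0,1]$, all $n$ and every estimator,*
$$\sup_PE_P|\hat\psi-\Psi(P)|\ge c\delta.$$
*The supremum is over laws with uniform $W$ whose conditional laws $p_P(w)\in\mathscr B$ satisfy $\|\eta(w,p_P(w))-\hat\eta(w)\|\le\delta$ for all $w$.*

Averaging a $\delta$-accurate fit of $\psi_Z$ alone already gives error $n^{-1/2}+\delta$. Hence $2k$ further Lipschitz features of the same accuracy cannot improve the worst-case dependence on $\delta$.

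## 4 Classification of Robustness Conditions

Let $Z$ have $k$ levels. Fix an interior working law $\tilde P$, with conditional law $p(w)$, and a finite list of regressions on $W$. Let $\mathscr N$ be the set of interior laws that have the same law of $W$ and, almost everywhere, the same regression targets as $\tilde P$. Thus $P\in\mathscr N$ says that the listed regressions are correctly specified. Call the list *sufficient* if some sequence of estimators satisfies $\sup_{P\in\mathscr N}E_P|\hat\psi_n-\Psi(P)|\to0$.

Each regression defines a linear form on $T$,
$$\ell_{i,w}(v)=\sum_{a,z,y}v(a,z,y)\,u_i(w,a,z,y)\{f_i(w,a,z,y)-h_{i,\tilde P}(w)\}.$$
Let $L(w)$ be their common kernel. The vector $p(w)+v\in\mathscr S$ has the same targets as $p(w)$ exactly when $v\in L(w)$. Partition $\{0,1,\dots,k\}$ into *blocks*, placing $z$ and $z'$ together when $\lambda_z=\lambda_{z'}$ on $L(w)$.

**Theorem 4.** *The following are equivalent.*

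*(a) The list is sufficient.*

*(b) $E_P\varphi_{\tilde P}(O)=\Psi(P)$ for every $P\in\mathscr N$.*

*(c) For almost every $w$ and every block $G$, the form $\sum_{z\in G}B_z$ vanishes on $L(w)$.*

So the efficient score at the working law has every robustness condition of this kind that any estimator can have. Condition (c) can be checked by linear algebra. Errors at two mediator levels can cancel only if the list fixes the ratio of their probabilities among the exposed. For the shortest lists, such cancellation is generically impossible.

**Theorem 5.** *Suppose that, for almost every $w$, the working ratio $r_z(w)$ takes at least three distinct values other than one. Then a sufficient list has at least $k+1$ regressions. A list of $k+1$ regressions is sufficient if and only if, for almost every $w$, its constraints are equivalent to fixing*

*(i) one of $g(w)$ and $\psi_Z(w)$, and*

*(ii) for each $z$, one of $e_z(w)$ and $\mu_z(w)$.*

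Four of these $2^{k+1}$ choices treat all levels alike:
$$(\mu,\psi_Z),\qquad(\mu,g),\qquad(e,g),\qquad(e,\psi_Z).$$
The first three are the density-free conditions in lemma 1 of Zheng and van der Laan (2012), with the outcome regression needed only among the exposed. The fourth is the counterpart of the condition added by Qi and Zhang (2026).

**Example.** Let $k\ge2$. Suppose that $g$ and the mediator density *among the exposed* are correct, and that $\mu_z(w)$ is correct *up to an additive function of $w$*. This condition consists of $2k-1$ unweighted regressions, with responses
$$AI(Z=z)\quad(1\le z\le k),\qquad AY\{x_1(W)I(Z=z)-x_z(W)I(Z=1)\}\quad(2\le z\le k),$$
where $x_z$ is computed under $\tilde P$. On $L(w)$ every $dx_z$ vanishes, so there is one block and $B_0=0$. The $d\mu_z$ coincide, so $\sum_zB_z=d\mu_1\sum_zd\bar x_z=0$.

The efficient score is therefore unbiased, although the outcome regression and the density ratio may both be wrong. For $k=2$ this list has only $k+1$ regressions. The conclusion of theorem 5 thus fails for binary mediators.

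## 5 Relation to Existing Results

### 5.1 Robust Estimators

The pseudo-outcome $V$ follows the sequentially doubly robust constructions of Luedtke, Sofrygin, van der Laan, and Carone (2017) and Rotnitzky, Robins, and Babino (2017). For related mediation estimators, see Qi and Zhang (2026) and Ou, He, and Nabi (2026). We do not claim the product form of the remainder as new. Our contribution is that, once the budgets are suitably paired, no other scheme has a better rate.

Ying (2024) showed that convexity of suitable submodels makes an influence curve doubly robust. The equivalence of (a) and (b) in theorem 4 is close in spirit. Part (c) and theorem 5 determine which such submodels the mediation formula has.

### 5.2 Lower Bounds

Mixing over fine cells of the covariate space goes back to Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Jin and Syrgkanis (2025) obtain product lower bounds from two perturbations and a mixed second derivative, for specified nuisance functions. Our rank argument produces the two perturbations for an arbitrary list.

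The schemes resemble the statistical queries of Kearns (1998). The use of the Borsuk–Ulam theorem is borrowed from the theory of nonlinear widths (DeVore, Howard, and Micchelli (1989)).

Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates in the partial linear model when the analyst can use the learners' function classes. That information can improve on product rates, and our schemes do not have it.

## 6 Extension to the Natural Indirect Effect

The natural indirect effect is $E\Phi_{NIE}(p(W))$, where
$$\Phi_{NIE}=\theta_1-\theta_0,\qquad\theta_1=\frac{\sum_zx_z\mu_z}{g},\qquad\theta_0=\frac{\sum_z\bar x_z\mu_z}{1-g}.$$

**Theorem 6.** *For $k\ge3$, theorem 1 holds for the natural indirect effect. The rate is attained by (2) with $U(t)=AY/t-V/(1-t)$.*

The two mediated means need not be fitted separately. As with the average treatment effect, a single weighted combination is enough.

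## 7 Summary and Concluding Remarks

Among deterministic black-box schemes, the conditional means proposed by Zheng and van der Laan are rate optimal after two changes. The outcome regression among controls is dropped, and the last regression uses a doubly robust response. For nondegenerate discrete mediators, every shortest robustness condition is built from the same functions.

The constants in theorem 1 depend on $k$. The rate results concern worst-case fits, and regressions chosen without the evaluation sample. They do not address risks averaged over a random choice of regressions, or additional smoothness. Theorems 1, 2 and 6 remain true for $Y\in[0,1]$, because the upper bounds use only boundedness and binary outcomes form a submodel.

## Appendix A

### App1. Proof of lemma 1

Primes denote values at $p+v$. We have
$$x_z'(\rho_z'-\rho_z)=x_z\,d\rho_z(v),\qquad x_z'(\mu_z'-\mu_z)=x_z\,d\mu_z(v).\tag{4}$$
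Expanding $x_z'(\rho_z'-\rho_z)(\mu_z'-\mu_z)$ therefore gives
$$\bar x_z'\mu_z'=\rho_zy_z'+\mu_z\bar x_z'-\rho_z\mu_zx_z'+\frac{B_z(v)}{1+\lambda_z(v)}.$$
Use $(1-g)\Phi'=(1-g')\Phi'+dg(v)\Phi'$ and sum over $z$ to obtain
$$(1-g)\Phi'=\Big[\sum_z(\rho_zy_z'+\mu_z\bar x_z'-\rho_z\mu_zx_z'-\bar y_z')+dg(v)\Phi\Big]+dg(v)(\Phi'-\Phi)+\sum_{z=1}^k\frac{B_z(v)}{1+\lambda_z(v)}.$$
The bracket is affine in $v$, and the other terms are $O(\|v\|^2)$. Hence the bracket equals $(1-g)\{\Phi+d\Phi(v)\}$. Substituting $\Phi'-\Phi=d\Phi(v)+\operatorname{Rem}(v)$ proves (1).

The bracket is also the mean, under $p+v$, of the numerator of (3) computed at $p$. Thus
$$E_{p+v}\,\varphi_p=\Phi(p)+d\Phi(v).\tag{5}$$

For independence, use coordinates $(x,\rho,\mu,\bar y)$. The only constraint on a tangent vector is
$$\sum_z(1+\rho_z)\,dx_z+\sum_zx_z\,d\rho_z=0.\tag{6}$$
If $\rho$ is nonconstant, we can prescribe $d\rho$, $d\mu$ and $dg=\sum_zdx_z$ freely and solve for $dx$. We can then choose $d\bar y$ to give $d\Phi$ any value. By (1), the Hessian is the quadratic form $2\sum_{z=0}^kB_z/(1-g)$, which therefore has rank $2k+2$. ∎

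### App2. Two tools for lower bounds

Here $\Phi$ is any measurable functional of the conditional law with $|\Phi|\le1$, and $\Psi$ is its average over $W$.

**Lemma 2.** *Let $P_W$ be nonatomic. Let $p^0_\pm(w)$ and $p^1_\pm(w)$ be conditional laws with $p^0_++p^0_-=p^1_++p^1_-$. Let $\mathscr P$ contain the laws with marginal $P_W$ and conditional law $p^i_{s(w)}(w)$, for $i\in\{0,1\}$ and every measurable sign function $s$. For every $n$ and every estimator,*
$$\sup_{P\in\mathscr P}E_P|\hat\psi-\Psi(P)|\ge\frac14\Big|\int\{\Phi(p^1_+)+\Phi(p^1_-)-\Phi(p^0_+)-\Phi(p^0_-)\}\,dP_W\Big|.$$

*Proof.* Split the covariate space into $J$ cells of equal mass and give the cells independent fair signs. This defines a prior for each $i$. Under it, $\Psi$ has mean $\bar\Psi_i=\frac12\int\{\Phi(p^i_+)+\Phi(p^i_-)\}dP_W$ and variance at most $1/J$.

The two mixture laws of the sample agree on the event that the $n$ covariates fall in distinct cells. This event has probability at least $1-n^2/J$. By the triangle inequality, the two Bayes risks sum to at least $|\bar\Psi_1-\bar\Psi_0|(1-n^2/J)-2J^{-1/2}$. Let $J\to\infty$. ∎

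We usually take $p^1_\pm=p\pm(a+b)$ and $p^0_\pm=p\pm(a-b)$. The integrand is then
$$\Delta(a,b)=\int_{-1}^1\!\int_{-1}^1H_{p+sa+s'b}(a,b)\,ds\,ds',$$
where $H$ is the Hessian of $\Phi$. Suppose $\|v\|,\|v'\|\le1$ and $H_p(v,v')\ge\sigma/2$. Suppose also that $H$ is $C$-Lipschitz in operator norm within distance $2t$ of $p$, where $t\le\sigma/(8C)$. Then, for $\alpha,\beta\in[0,1]$,
$$\Delta(t\alpha v,t\beta v')\ge4t^2\alpha\beta(\sigma/2-2Ct)\ge\sigma t^2\alpha\beta.\tag{7}$$

### App3. Proof of proposition 1

The set on which $H$ has rank at least $N$ is open. Choose a compact subset $\mathscr K$ of it such that $\mathscr E=\{w:p(w)\in\mathscr K\}$ has positive mass. On $\mathscr K$, the $N$th largest singular value of $H$ is at least some $\sigma>0$. Choose $\tau>0$ so that the closed $\tau$-neighborhood of $\mathscr K$ lies in the domain and has all entries at least $\tau$. Fix $t\le\tau/4$ small enough for (7) throughout $\mathscr K$. None of these choices involves the regressions.

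At a given $w$, regression $i$ has the linear form $\ell_i(v)=\sum_sv_s\int u_i(f_i-h_{i,\tilde P})\,d\nu_s$. A perturbation $v$ changes its target by
$$\frac{\ell_i(v)}{\sum_s(p_s+v_s)\int u_i\,d\nu_s},\qquad\text{where}\quad|\ell_i(v)|\le2\|v\|\sum_s\int u_i\,d\nu_s.\tag{8}$$
If the last sum is zero, the target does not change.

Fix $j\le l$ with $j+l=N+1$. Let $\Pi$ and $\Pi'$ be the orthogonal projections of the tangent space onto the common kernels of $\{\ell_i:i<j\}$ and $\{\ell_i:i<l\}$, respectively. Take $\ell_i=0$ for $i>m$. The operator
$$H-\Pi H\Pi'=(I-\Pi)H+\Pi H(I-\Pi')$$
has rank at most $(j-1)+(l-1)=N-1$. By the Eckart–Young theorem, $\|\Pi H\Pi'\|\ge\sigma$ for $w\in\mathscr E$.

Hence there are $v\in\operatorname{range}\Pi$ and $v'\in\operatorname{range}\Pi'$, of norm at most one, with $H(v,v')\ge\sigma/2$. To choose them measurably in $w$, project the first suitable pair from a fixed countable dense set of pairs of unit vectors.

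Put $a=t\delta_jv$ and $b=t\delta_lv'$ on $\mathscr E$, and $a=b=0$ elsewhere. If $\ell_i(a)\ne0$, then $i\ge j$ and $\|a\|\le t\delta_i$. If $\ell_i(b)\ne0$, then $i\ge l$ and $\|b\|\le t\delta_i$. By (8), each of the four perturbations $\pm a\pm b$ changes target $i$ by at most $4t\delta_i/\tau\le\delta_i$.

Lemma 2 and (7) now give the lower bound $\tilde P_W(\mathscr E)\,\sigma t^2\delta_j\delta_l/4$. Maximize over $j$. ∎

### App4. Proof of theorem 1

*Upper bound.* Let $F_W(t)=E\{U(t)\mid W\}$. Direct calculation gives
$$F_W(g)=\psi_Z+\frac1{1-g}\sum_zx_z(\hat\rho_z-\rho_z)(\mu_z-\hat\mu_z).\tag{9}$$
We have $|\hat\rho_z-\rho_z|\le\gamma^{-2}|\hat e_z-e_z|$ and $x_z\le P(Z=z\mid W)$. By Cauchy–Schwarz, the last term of (9) has absolute mean at most $\gamma^{-3}\sum_z\delta_{z+1}\delta_{2k+2-z}$.

A summand of (2) has conditional mean $F_W(\hat g)+(g-\hat g)\hat\kappa$, and $\kappa=F_W'(\hat g)$. Taylor's theorem gives
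$$|F_W(\hat g)+(g-\hat g)\hat\kappa-F_W(g)|\le|g-\hat g|\,|\hat\kappa-\kappa|+C_\gamma(g-\hat g)^2.$$
The mean of the right side is at most a constant times $\delta_1\delta_{2k+2}+\delta_1^2\le2\delta_1\delta_{2k+2}$. The summands are bounded in terms of $\gamma$, so the sampling error is $O(n^{-1/2})$.

*Lower bound.* Let $\tilde P$ have uniform $W$ and a constant $p\in\mathscr S$ with nonconstant $e_z$. Run any scheme, answering each regression with its exact target under $\tilde P$. This produces one fixed list of regressions and fits. The same answers are admissible under every law in proposition 1. That proposition and lemma 1 give the product term.

For the sampling term, let $A$ be a fair coin, let $W,A,Z$ be independent, and let
$$P(Y=1\mid W,A,Z)=\tfrac12+\tfrac14AI(W<\tfrac12).$$
Compare two laws of $W$, uniform within each half of $[0,1]$, with $P(W<1/2)$ equal to $1/2$ and to $1/2+1/(4\sqrt n)$. All regression targets agree, and the parameters differ by $1/(16\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $1/4$, so their total variation distance is below $1/2$. Le Cam's two-point inequality gives risk at least $1/(64\sqrt n)$. ∎

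### App5. Proof of theorem 2

*Upper bound.* Use (2). Fit $e$ and $\mu$ on $(W,Z)$, with weights $1$ and $A$ and budgets $\varepsilon_1,\varepsilon_2$. Fit $g$ and $\kappa$ with budgets $\delta_1,\delta_2$. The sum in (9) becomes $E\{A(\hat\rho_Z-\rho_Z)(\mu_Z-\hat\mu_Z)\mid W\}$, whose absolute mean is at most $\gamma^{-2}\varepsilon_1\varepsilon_2$. The rest of the upper bound in App4 is unchanged, as is the $n^{-1/2}$ lower bound.

In both constructions below, $W$ is uniform and the scheme receives exact answers under the reference law.

*The term $\delta_1\delta_2$.* Use three mediator values. Under $\nu_z$, let $Z=z$, let $(e_1,e_2,e_3)=(1/3,1/3,2/3)$, and let $P(Y=1\mid A,Z)=1/2+AI(Z=2)/4$. Changing the mixture weights $p_z(w)$ changes no regression on $(W,Z)$. Here $\Phi=p_2/(4-2p_3)$, whose Hessian has rank two. Apply proposition 1 with $N=2$ at the uniform weights.

*The term $\varepsilon_1\varepsilon_2$.* Let $Z$ be uniform on $S=4(m+1)$ points, independently of $W$. Write $q_z(w)$ for the law of $(A,Y)$ given $(w,z)$. At the reference law it is the uniform law $q$ on four cells. Then
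$$\psi_Z=\frac{\sum_z\Lambda(q_z)}{\sum_zq_z(A=0)},\qquad\Lambda=\frac{\bar xy}{x}-\bar y,$$
where $x,\bar x,y,\bar y$ now refer to the four-cell law. The Hessian of $\Lambda$ at $q$ is $2x\,d\rho\,d\mu$, of rank two. Let $\sigma$ be its second singular value.

Apply the rank argument of App3 at each $(w,z)$, with $j=1$ and $l=2$. It gives measurable $v_z,v_z'$ of norm at most one, with Hessian pairing at least $\sigma/2$, such that the form of the most accurate regression on $(W,Z)$ vanishes at $v_z'$. Consider
$$q_z=q+s_z(\pm t\varepsilon_1v_z\pm t\varepsilon_2v_z'),\qquad s=s(w)\in[-1,1]^S,$$
with the two signs common to all $z$. For a small absolute constant $t$, these laws belong to $\mathscr M$. By (8), they respect every budget $\varepsilon_i$.

Now require that the forms of the $m$ regressions on $W$, and the form $dg$, vanish on both $(s_zv_z)_z$ and $(s_zv_z')_z$. These are $2(m+1)=S/2$ homogeneous linear equations in $s$. They cut out a nonempty polytope in the cube, and each vertex has at least $S/2$ coordinates equal to $\pm1$. Take the lexicographically largest vertex, which is a semialgebraic, hence Borel, function of the coefficients.

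All regressions on $W$ are now unchanged, and $g=1/2$. Thus $\psi_Z=(2/S)\sum_z\Lambda(q_z)$. By (7) and $\Delta(-a,-b)=\Delta(a,b)$, the integrand in lemma 2 is at least
$$\frac2S\sum_zs_z^2\,\sigma t^2\varepsilon_1\varepsilon_2\ge\sigma t^2\varepsilon_1\varepsilon_2.$$
Lemma 2 completes the proof. ∎

### App6. Proof of theorem 3

By lemma 1, the range of $H=H_p$ has dimension $2k+2$. Let $\sigma$ be the smallest nonzero singular value of $H$. Choose $t\le1$ small enough for (7), with $2t$ below the radius of $\mathscr B$.

The Borsuk–Ulam theorem says that a continuous map from the unit sphere of $\mathbb R^{2k+2}$ to $\mathbb R^{2k+1}$ agrees at some antipodal pair. So for each $w$ there is a unit vector $v(w)$ in the range of $H$ with
$$\eta(w,p+tv(w))=\eta(w,p-tv(w)).$$
The solutions form the zero set, in a compact sphere, of a function measurable in $w$ and continuous in $v$. They therefore admit a measurable selection (Aliprantis and Border (2006), chapter 18). Let $\hat\eta(w)$ be the common value.

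Put $v'=Hv/\|Hv\|$, so that $H(v,v')\ge\sigma$. At each of the four points $p\pm tv\pm t\delta v'$, the value of $\eta$ is within $\delta$ of $\hat\eta$. Lemma 2 and (7) give risk at least $\sigma t^2\delta/4$. ∎

### App7. Proof of theorem 4

If (c) holds, (1) shows that $\operatorname{Rem}(v)=0$ whenever $v\in L(w)$ and $p(w)+v\in\mathscr S$. Then (5) gives (b). Since $\varphi_{\tilde P}$ is bounded, its sample mean shows that (b) implies (a).

Assume (a). Take two vectors from a countable dense subset of $T$, and let $a(w),b(w)$ be their projections onto $L(w)$. Consider the set of $w$ on which $p+a\pm b\in\mathscr S$ and
$$\Phi(p+a+b)+\Phi(p+a-b)-2\Phi(p+a)>0.$$
On this set put $p^0_\pm=p+a$ and $p^1_\pm=p+a\pm b$. Elsewhere let all four equal $p$. The resulting laws lie in $\mathscr N$. If the set had positive mass, lemma 2 would bound the risk away from zero for all $n$. So it is null, and the same holds with the inequality reversed.

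By countability and continuity, for almost every $w$ the function $\Phi$ is midpoint affine on the convex set $(p+L(w))\cap\mathscr S$. It is therefore affine there, and $\operatorname{Rem}$ vanishes. For a block $G$, let $\lambda_G$ be its common linear form. By (1), for $v\in L(w)$ and small $t\ne0$,
$$\sum_G\frac{\sum_{z\in G}B_z(v)}{1+t\lambda_G(v)}=0.$$
Outside finitely many proper subspaces of $L(w)$, the numbers $\lambda_G(v)$ are distinct. The functions $t\mapsto(1+t\lambda)^{-1}$ with distinct $\lambda$ are linearly independent, so every numerator vanishes at such $v$. Continuity extends this to all of $L(w)$, which proves (c). ∎

### App8. Proof of theorem 5

Suppose the list is sufficient. Fix $w$ at which (c) and the assumption on $r$ hold, and write $L=L(w)$. By lemma 1, the map $D=(dg,d\Phi,d\rho,d\mu):T\to\mathbb R^{2k+2}$ is onto. The sum $\sum_{z=0}^kB_z$ defines a nondegenerate quadratic form on $\mathbb R^{2k+2}$ that vanishes on $D(L)$. Hence $\dim D(L)\le k+1$, and
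$$\operatorname{codim}L=\{2k+2-\dim D(L)\}+\{\dim\ker D-\dim(L\cap\ker D)\}\ge k+1.$$
This proves the first claim. If the list has $k+1$ regressions, equality holds, which forces $\ker D\subset L$.

We next show that every block is a singleton. By (6), as $v$ ranges over $\ker D$, the vector $dx(v)$ ranges over the orthogonal complement of $\operatorname{span}(\mathbf1,r)$ in $\mathbb R^k$. So if $\lambda_z=\lambda_{z'}$ on $L$ for some $z\ne z'$, the coefficient vector $\xi$ of $\lambda_z-\lambda_{z'}$ has the form $\alpha\mathbf1+\beta r$. There are two cases.

- If one index is zero, $\xi$ has exactly one nonzero entry. Then $\beta\ne0$ and $r$ takes only two values, a contradiction.
- If neither is zero, $\xi$ has exactly two nonzero entries and $\sum_jx_j\xi_j=0$. Since $\sum_jx_jr_j=\sum_jx_j$, we get $\xi=\beta(r-\mathbf1)$. Then $r$ differs from one at only two levels, again a contradiction.

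Thus each $B_z$ vanishes on $L$. A product of two linear forms vanishes on a subspace only if one factor does. Choosing such a factor for each $z=0,\dots,k$ gives $k+1$ independent forms, and by dimension they cut out $L$ exactly. Conversely, any such choice satisfies (c).

It remains to interpret the forms. The function $g$ is linear in $p$. By (4), $d\rho_z(v)=0$ exactly when $e_z$ is unchanged, and $d\mu_z(v)=0$ exactly when $\mu_z$ is unchanged. When $B_1(v)=\dots=B_k(v)=0$, identity (1) gives $(1-g')(\Phi'-\Phi)=(1-g)\,d\Phi(v)$. In that case $d\Phi(v)=0$ exactly when $\psi_Z$ is unchanged. ∎

### App9. Proof of theorem 6

With the new $U$, identity (9) holds with $\Phi_{NIE}$ in place of $\psi_Z$ and the sign of the last term reversed. The upper bound follows as in App4.

The expansion in App1, applied to $\theta_0$, and the identity $g\theta_1=\sum_zy_z$ show that half the Hessian of $\Phi_{NIE}$ is
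$$-dg\,\omega-\frac1{1-g}\sum_{z=1}^kx_z\,d\rho_z\,d\mu_z,\qquad\omega=\frac{d\theta_1}{g}+\frac{d\theta_0}{1-g}.$$
The $2k$ forms $d\rho_z,d\mu_z$ are independent. On their common kernel, $dx$ is restricted only by $\sum_z(1+\rho_z)dx_z=0$, and
$$dg=\sum_zdx_z,\qquad\omega=\sum_z\Big\{\frac{\mu_z-\theta_1}{g^2}+\frac{\rho_z(\mu_z-\theta_0)}{(1-g)^2}\Big\}dx_z.$$
The rank is therefore $2k+2$ whenever the vectors $\mathbf1$, $\rho$ and $\big(\mu_z\{g^{-2}+\rho_z(1-g)^{-2}\}\big)_z$ are linearly independent. For $k\ge3$ and nonconstant $\rho$, this excludes only a proper subspace of values of $\mu$. Proposition 1 gives the product term.

For the sampling term, use the two laws of $W$ from App4, with conditional laws that give different values of $\Phi_{NIE}$ on the two halves. ∎
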